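# What Arrival Times Reveal under Taylor's Law: Detection Thresholds at α = 2/3, 4/5, 6/7, … for Diffusion Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Huang, Zhang and Zhang model over-dispersed arrivals by a doubly stochastic Poisson process whose intensity is a square-root diffusion, chosen to reproduce Taylor's law and temporal correlation decay. Many other diffusions reproduce both features. We ask whether a complete record of arrival times can tell them apart as the mean rate $\lambda$ grows. Consider two one-dimensional diffusion intensities with smooth coefficients, started in approximate equilibrium, that share the dispersion exponent $\alpha\in(0,1)$ and the Ornstein–Uhlenbeck limit. Suppose their squared volatilities first differ in the $k$th derivative at the mean level. Over a fixed horizon, the total variation distance between the arrival processes tends to zero if $\alpha<2k/(2k+1)$, to one if $\alpha>2k/(2k+1)$, and to an explicit constant at the threshold. The result extends to horizons of order $\lambda^\tau$ with $\tau<1-\alpha$. Throughout this range, counts in bins of fixed width detect no difference. The proof shows that, after a vanishing initial period, each model is close in total variation to a self-exciting process with an explicit likelihood.

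## 1. Introduction

A staffing rule depends on its arrival model, so it matters which parts of that model can be checked against data. Hong et al. (2023) document that call arrivals follow Taylor's law: the variance of a count grows like the power $1+\alpha$ of its mean. To capture this together with decaying temporal correlation, they propose a doubly stochastic Poisson process (DSPP) with the generalized Cox–Ingersoll–Ross (CIR) intensity
$$
dX(t)=\kappa(\lambda-X(t))\,dt+\sigma\sqrt{\lambda^{\alpha}X(t)}\,dB(t). \tag{1}
$$
From its Ornstein–Uhlenbeck (OU) limit they derive a safety level of order $\lambda^{(1+\alpha)/2}$.

The two empirical features determine only the volatility at $X=\lambda$ and the slope of the drift there. The square root in (1) is a further choice. One could equally apply Taylor's law to the current rate, which gives the volatility $\sigma X^{(1+\alpha)/2}$ and the same OU limit. If the intensity were visible, its quadratic variation would settle the matter. A call center, however, sees only the arrivals.

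We therefore study three questions:

1. *Can arrival times distinguish two intensities that share Taylor's law and the same correlation decay?*
2. *Is information lost when the arrivals are counted in bins of fixed width?*
3. *Is there a tractable likelihood that retains the information in the arrival times?*

### 1.1. Main Contributions

Our results concern smooth one-dimensional diffusion intensities started in approximate equilibrium. We take $0<\alpha<1$, let $\lambda\to\infty$, and observe arrivals over a horizon of order $\lambda^\tau$ with $0\le\tau<1-\alpha$.

First, we find the limiting total variation distance between any two such arrival models with the same $(\alpha,\kappa,\sigma)$ (Theorem 1). Over a fixed horizon, they are all indistinguishable when $\alpha<2/3$, although the number of observed arrivals tends to infinity. The first derivative of the volatility becomes detectable when $\alpha$ passes $2/3$, the second when it passes $4/5$, and so on. Nonlinearity of the drift remains undetectable.

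Second, we show that bins of fixed width lose all of this information (Proposition 1). When $\alpha>2/3$, a regression on finer bins estimates the first derivative consistently over a fixed horizon, without knowledge of $(\alpha,\kappa,\sigma)$ (Proposition 2).

Third, we remove the latent variable. After a vanishing initial period, each model is close in total variation to a self-exciting process driven by a scalar recursion (Theorem 2). This gives an asymptotically optimal test between two specified models. For model (1), the self-exciting process is a linear Hawkes process.

### 1.2. Literature Review

**Modeling Over-dispersed Arrivals.** Sun and Liu (2021) and Hong et al. (2023) analyze staffing with CIR intensities through weak limits, which cannot separate the models considered here. Hong et al. compare arrival models using a Gaussian likelihood for binned counts. Kim and Whitt (2014) use individual arrival times to test the Poisson assumption.

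**Inference for Hidden Diffusions.** The closest statistical results we know concern diffusions observed with additive Gaussian noise. Gloter and Jacod (2001) prove local asymptotic normality, and Reiß (2011) proves asymptotic equivalence to a Gaussian shift. Both results treat a volatility that does not depend on the hidden state. The factor $1/8$ in Theorem 1 is their information constant. In our problem the state dependence is the quantity being tested, and the observations are Poisson. Estimating the variation of an intensity from differences of counts, as we do in Proposition 2, is studied by Stoltenberg et al. (2022).

**Filtering and Self-excitation.** Approximate filters for DSPPs go back to Snyder (1972), and Leijdekker and Spreij (2011) compute the exact filter for a CIR intensity. We bound the filtering error by integration by parts on path space. This idea comes from small-noise filtering with Gaussian observations (Picard 1986, 1991; see also Bobrovsky and Zakai 1976).

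Hawkes and doubly stochastic processes are linked by weak limits (Jaisson and Rosenbaum 2015) and by optimal linear filtering (Sinzger-D'Angelo and Koeppl 2022). Exact representation and identification are studied in arXiv:2612.26908 and by Jung and Lee (2026). Our comparison is in total variation and in heavy traffic.

Section 2 defines the models, Section 3 states the thresholds, and Section 4 gives the self-exciting representation. Section 5 concludes. The proofs are in the supplemental material.

## 2. Diffusion Models under Taylor's Law

Fix $\alpha\in(0,1)$ and $\kappa,\sigma>0$, and put
$$
\xi=\lambda^{-(1-\alpha)/2},\qquad s=\sigma\lambda^{\alpha/2}=\sigma\xi\sqrt\lambda .
$$
Let $U$ be the stationary OU process $dU=-\kappa U\,dt+\sigma\,dB$. All limits are taken as $\lambda\to\infty$.

**Definition 1.** Let $b$ and $v$ be functions that do not depend on $\lambda$, are infinitely differentiable near $1$, and satisfy $b(1)=0$, $b'(1)=-\kappa$ and $v(1)=1$. A *model with coefficients $(b,v)$* specifies, for each large $\lambda$, a non-negative continuous process $X$ that satisfies
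$$
dX(t)=\lambda\, b(X(t)/\lambda)\,dt+\sigma\lambda^{(1+\alpha)/2}\sqrt{v(X(t)/\lambda)}\,dB(t) \tag{2}
$$
until $X/\lambda$ first leaves a fixed neighborhood of $1$. Given $X$, the arrival process $A$ is Poisson with rate $X$.

**Assumption 1.** The law of $(X(0)-\lambda)/(\lambda\xi)$ converges in total variation to $\mathsf{Normal}(0,\sigma^2/(2\kappa))$.

**Assumption 2.** Arrivals are observed on $[0,T]$, where $T=T_0\lambda^\tau$, $T_0>0$ and $0\le\tau<1-\alpha$.

Under Assumption 1, every model satisfies $(X-\lambda)/(\lambda\xi)\Rightarrow U$ on bounded intervals; see Lemma EC.1.

**Example 1 (Generalized CIR Intensity).** Model (1) has $b(x)=\kappa(1-x)$ and $v(x)=x$. Its stationary law is a gamma distribution whose shape parameter tends to infinity, so a stationary start satisfies Assumption 1.

**Example 2 (Competing Intensities).** The volatility $\sigma X^{(1+\alpha)/2}$ corresponds to $v(x)=x^{1+\alpha}$. A Gaussian intensity truncated at zero has $v(x)=1$, and proportional volatility gives $v(x)=x^2$. These differ from Example 1 in the *elasticity* $v'(1)$. The choice $v(x)=(1+x^2)/2$ first differs from it in the second derivative.

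## 3. Detection Thresholds

Let $\mathsf P_i$ be the law of the arrival times in $[0,T]$ under model $i$. The smallest possible sum of the two error probabilities in a test of $\mathsf P_1$ against $\mathsf P_2$ is $1-d_{TV}(\mathsf P_1,\mathsf P_2)$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Suppose that (i) two models with the same $(\alpha,\kappa,\sigma)$ satisfy Assumptions 1–2, and (ii) for some integer $k\ge1$ and some $\theta\ne0$,*
$$
v_1(x)-v_2(x)=\theta(x-1)^k+O(|x-1|^{k+1})\quad\text{as }x\to1 .
$$
*Then*
$$
d_{TV}(\mathsf P_1,\mathsf P_2)=\mathbb E\Big[2\Phi\big(\tfrac12\sqrt{J}\,\big)-1\Big]+o(1),\qquad
J=\frac{\sigma\theta^2}{8}\,\lambda^{\alpha/2-k(1-\alpha)}\int_0^TU(t)^{2k}\,dt. \tag{3}
$$
*If (i) holds and all derivatives of $v_1$ and $v_2$ agree at $1$, then $d_{TV}(\mathsf P_1,\mathsf P_2)\to0$.*

The drifts do not appear in (3), and the exponent has a simple interpretation. Arrivals allow the intensity to be tracked on the time scale $1/s$, so the record contains about $sT$ effective observations of the volatility. The intensity explores a relative range of order $\xi$, on which the two volatilities differ by order $\xi^k$. The information is therefore of order $sT\xi^{2k}$.

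### 3.1. Detection Trichotomy

**Table 1. Limiting Distance under Theorem 1 over a Fixed Horizon.**

| | Undetectable | Critical | Detectable |
|---|---|---|---|
| Dispersion exponent | $\alpha<\frac{2k}{2k+1}$ | $\alpha=\frac{2k}{2k+1}$ | $\alpha>\frac{2k}{2k+1}$ |
| Limit of $J$ | $0$ | $\frac{\sigma\theta^2}{8}\int_0^TU^{2k}\,dt$ | $\infty$ |
| Limit of $d_{TV}$ | $0$ | strictly between $0$ and $1$ | $1$ |

For growing horizons the critical exponent is $\tau=k(1-\alpha)-\alpha/2$, whenever this lies in $[0,1-\alpha)$. For $k=1$ and $\alpha\le2/3$ it always does. Because the distance increases with $T$, the horizon needed to check the square root in (1) against a different elasticity is then of order $\lambda^{1-3\alpha/2}$.

### 3.2. Binned Counts

**Proposition 1.** *Suppose two models with the same $(\alpha,\kappa,\sigma)$ satisfy Assumptions 1–2, and fix $\Delta>0$. The total variation distance between their laws of $\big(A(j\Delta):1\le j\le T/\Delta\big)$ tends to zero.*

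Finer bins recover the elasticity whenever any method can do so over a fixed horizon. Divide $[0,T]$ into $3n$ equal bins, where $n$ is deterministic and of exact order $\lambda^{1/3}$. Let $N_j,N_j',N_j''$ be the counts in the $j$th group of three bins, and define
$$
q_j=(N_j''-N_j')^2-N_j'-N_j'',\qquad
\hat\gamma=\frac{\bar N}{\bar q}\cdot\frac{\sum_j(N_j-\bar N)\,q_j}{\sum_j(N_j-\bar N)^2},
$$
where bars denote averages over $j$.

**Proposition 2.** *Suppose Assumption 1 holds and $T$ is fixed. If $\alpha>2/3$, then $\hat\gamma\to v'(1)$ in probability. If $\alpha\le2/3$, no estimator based on the arrival times is consistent for $v'(1)$ in two models with the same $(\alpha,\kappa,\sigma)$ and different elasticities.*

## 4. A Self-exciting Representation

The likelihood of a DSPP is an integral over intensity paths. We replace it by an explicit expression.

Given a model, choose a Lipschitz function $w:[0,\infty)\to[1/2,2]$ that equals $v(x)/x$ near $1$. Set
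$$
\eta(x)=\sqrt{\kappa^2+s^2w(x)},\qquad a(x)=\eta(x)-\kappa .
$$
Compute $H$ from the arrivals by
$$
dH(t)=\kappa(\lambda-H(t))\,dt+a(H(t-)/\lambda)\,\big[dA(t)-H(t)\,dt\big],\qquad H(0)=\lambda . \tag{4}
$$
This is a Kalman filter with a level-dependent gain. Let $t_0=3(\log\lambda)^2/s$, which tends to zero. Let $\mathsf Q$ be the law that agrees with the model's law $\mathsf P$ on $[0,t_0]$ and under which $A$ has conditional intensity $H(t-)$ on $(t_0,T]$.

**Theorem 2.** *Under Assumptions 1–2, $d_{TV}(\mathsf P,\mathsf Q)\to0$.*

### 4.1. Model Selection

For two models, run both recursions on the same data and form
$$
\Lambda=\int_{t_0}^T\log\frac{H_1(t-)}{H_2(t-)}\,dA(t)-\int_{t_0}^T\big[H_1(t)-H_2(t)\big]\,dt . \tag{5}
$$

**Corollary 1.** *Under the conditions of Theorem 1, the test that selects model 1 when $\Lambda>0$ has error probabilities summing to $1-d_{TV}(\mathsf P_1,\mathsf P_2)+o(1)$.*

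This test uses the true $(\lambda,\alpha,\kappa,\sigma)$. The impossibility statements remain valid when these parameters are unknown.

For model (1) we may take $w\equiv1$, and (4) becomes linear.

**Corollary 2.** *Let $\eta=\sqrt{\kappa^2+\sigma^2\lambda^\alpha}$. Under Assumption 2, the total variation distance on $[0,T]$ between the stationary DSPP with intensity (1) and the stationary Hawkes process with baseline $\kappa\lambda/\eta$ and kernel $(\eta-\kappa)e^{-\eta t}$ tends to zero.*

### 4.2. Implications for Staffing

Consider a service system that starts empty and whose service times are independent of $(X,A)$. Its staffing policy may depend on $\lambda$ and may react to all past arrivals and queue lengths. The trajectory of the system is then a randomized function of the arrival times. Hence the expectation of any performance measure with values in $[0,1]$, such as the fraction of customers delayed, differs between two models by at most $d_{TV}(\mathsf P_1,\mathsf P_2)$.

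For $\alpha<2/3$ and a fixed horizon, every such policy therefore performs asymptotically the same under (1) as under any other model satisfying Assumption 1 with the same $(\alpha,\kappa,\sigma)$. This range contains the estimate $\alpha\approx0.21$ that Hong et al. report for the NYC 311 Call Center.

## 5. Conclusion

Besides setting the order of safety staffing, Taylor's exponent determines how much of a diffusion intensity can be learned from arrivals. Over a fixed horizon, a first difference in the $k$th derivative of the volatility can be detected with vanishing error exactly when $\alpha>2k/(2k+1)$.

We have assumed a constant mean rate and a one-dimensional intensity. We have also not determined the thresholds that lie at horizons of order $\lambda^{1-\alpha}$ or longer, where we expect the drift to matter.

## References

Bobrovsky BZ, Zakai M (1976) A lower bound on the estimation error for certain diffusion processes. *IEEE Trans. Inform. Theory* 22:45–52.

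Brémaud P (1981) *Point Processes and Queues: Martingale Dynamics* (Springer).

Gloter A, Jacod J (2001) Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Statist.* 5:225–242.

Hong LJ, Huang W, Zhang J, Zhang X (2023) Staffing under Taylor's law: A unifying framework for bridging square-root and linear safety rules. arXiv:2311.11279.

Jaisson T, Rosenbaum M (2015) Limit theorems for nearly unstable Hawkes processes. *Ann. Appl. Probab.* 25:600–631.

Jung J, Lee K (2026) Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.

Kim SH, Whitt W (2014) Are call center and hospital arrivals well modeled by nonhomogeneous Poisson processes? *Manufacturing Service Oper. Management* 16:464–480.

Kurtz TG, Protter P (1991) Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* 19:1035–1070.

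Leijdekker V, Spreij P (2011) Explicit computations for a filtering problem with point process observations with applications to credit risk. *Probab. Engrg. Inform. Sci.* 25:393–418.

Picard J (1986) Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM J. Appl. Math.* 46:1098–1125.

Picard J (1991) Efficiency of the extended Kalman filter for nonlinear systems with small noise. *SIAM J. Appl. Math.* 51:843–885.

Rebolledo R (1980) Central limit theorems for local martingales. *Z. Wahrsch. Verw. Gebiete* 51:269–286.

Reiß M (2011) Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* 39:772–802.

Sinzger-D'Angelo M, Koeppl H (2022) ACID: A low dimensional characterization of Markov-modulated and self-exciting counting processes. arXiv:2205.07011.

Snyder DL (1972) Filtering and detection for doubly stochastic Poisson processes. *IEEE Trans. Inform. Theory* 18:91–102.

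Stoltenberg EA, Mykland PA, Zhang L (2022) A CLT for second difference estimators with an application to volatility and intensity. *Ann. Statist.* 50:2072–2095.

Sun X, Liu Y (2021) Staffing many-server queues with autoregressive inputs. *Naval Res. Logist.* 68:312–326.

When is a Hawkes process a Cox process? (2026) Preprint, arXiv:2612.26908.

---

# Supplemental Material

## EC.1. Technical Lemmas

### EC.1.1. Notation and Standard Results

Throughout, $\lambda$ is large, and constants $C$ do not depend on it. Put
$$
\delta=\frac{(\log\lambda)^2}{s},\qquad \zeta=\sqrt{\frac s\lambda}=\frac{\sigma\xi}{\sqrt s},\qquad \rho=\xi+s^{-1/4},
$$
so that $t_0=3\delta$. Each of $\zeta$, $\rho$ and $\xi\sqrt T$ is bounded by a negative power of $\lambda$.

We write $Y=\tilde O(r)$ if for every $p\ge1$ there is a $C$ such that $\|Y\|_p\le Cr(\log\lambda)^C$, uniformly over the times considered. These bounds multiply, by Hölder's inequality. A term is *negligible* if it is $\tilde O(\lambda^{-c})$ for every $c$. For example, $e^{-s\delta/2}$ is negligible. Integrands against jump processes are taken in their predictable versions.

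We use the following standard results.

**(F1)** Total variation does not increase under a common randomized map. Moreover, $2d_{TV}^2\le\mathsf{KL}$, where $\mathsf{KL}$ is relative entropy.

**(F2)** Suppose two non-explosive point process laws agree up to $t_0$. Suppose that afterwards their intensities $h_1,h_2$, relative to the arrival history, are locally bounded and bounded away from zero. Then their log-likelihood ratio is $\int_{t_0}^T\log(h_1/h_2)\,dA-\int_{t_0}^T(h_1-h_2)\,dt$ (Brémaud 1981, Chapter VI). Their relative entropy is $\mathbb E_1\int_{t_0}^T\ell(h_1,h_2)\,dt$, where
$$
\ell(x,y)=x\log(x/y)-x+y\le (x-y)^2/y .
$$

**(F3)** For a compensated counting process $M$ with intensity $h\le2\lambda$, a predictable $\phi$ and $p\ge2$, the Burkholder–Rosenthal inequality states that
$$
\mathbb E\Big|\int\phi\,dM\Big|^p\le C\,\mathbb E\Big(\int\phi^2h\,dt\Big)^{p/2}+C\,\mathbb E\int|\phi|^ph\,dt .
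$$
Thus, if $\phi=\tilde O(r)$ on an interval of length $l\ge1/\lambda$, then $\int\phi\,dM=\tilde O(r\sqrt{\lambda l})$. Similarly, $\int\phi\,dB=\tilde O(r\sqrt l)$.

**(F4)** Consider square-integrable vector martingales starting at zero. Suppose their predictable brackets converge in probability to $t\Sigma$ for each $t$, with $\Sigma$ deterministic, and the expected sums of fourth powers of their jumps tend to zero. Then they converge weakly to Brownian motion with covariance $\Sigma$ (Rebolledo 1980).

**(F5)** Suppose adapted processes satisfy $(V_\lambda,W_\lambda)\Rightarrow(V,W)$ in the Skorohod topology, where the $W_\lambda$ are martingales with bounded expected quadratic variation. Then $\int V_\lambda\,dW_\lambda\Rightarrow\int V\,dW$, jointly with these processes (Kurtz and Protter 1991, Theorem 2.2).

### EC.1.2. Reduction to a Function of the OU Process

Solve $f'=\sqrt{v(f)}$ with $f(0)=1$ on $[-u_0,u_0]$. Choose $u_0$ so small that, on the range of this solution, (2) applies, the coefficients are smooth, $v>0$ and $w(x)=v(x)/x$. Extend $f$ to a smooth function from $\mathbb R$ to $[1/2,2]$ with bounded derivatives.

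**Lemma EC.1.** *Under Assumptions 1–2, the total variation distance between the laws of $X$ and $\lambda f(\xi U)$ on $[0,T]$ tends to zero.*

*Proof.* Let $\tilde U=\xi^{-1}f^{-1}(X/\lambda)$, using the local inverse of $f$, and stop this process when $|\xi\tilde U|$ reaches $u_0$. Since $(f^{-1})'=v^{-1/2}$, Itô's formula gives
$$
d\tilde U=[-\kappa\tilde U+R_0(\tilde U)]\,dt+\sigma\,dB,\qquad |R_0(u)|\le C\xi(1+u^2).
$$
The map $z\mapsto\xi^{-1}f^{-1}(1+\xi z)$ converges to the identity in $C^1$ on compact sets. By Assumption 1 and Scheffé's lemma, we may therefore give $\tilde U(0)$ the law of $U(0)$ at a cost of $o(1)$ in total variation.

By Girsanov's theorem, the relative entropy of the stopped $U$ with respect to the stopped $\tilde U$ is at most $C\xi^2T\to0$. The probability that $U$ is stopped before $T$ is at most $C_p(T+1)\xi^p$ for every $p$. Now apply (F1). ∎

By (F1), we may assume from now on that $X=\lambda f(\xi U)$. This also changes $\mathsf Q$ by $o(1)$. Itô's formula gives
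$$
dX=[\kappa(\lambda-X)+R]\,dt+s\sqrt\lambda\,f'(\xi U)\,dB,\qquad |R|\le Cs^2(1+U^2). \tag{EC.1}
$$

Let $\mathcal F_t$ be the history of $(U,A)$, let $\mathcal G_t$ be the history of $A$, and set $\Pi(t)=\mathbb E[X(t)\mid\mathcal G_t]$. Then $\tilde M=A-\int X\,dt$ is an $\mathcal F$-martingale and $M=A-\int\Pi\,dt$ is a $\mathcal G$-martingale. Both $X$ and $\Pi$ lie in $[\lambda/2,2\lambda]$ and equal $\lambda(1+\tilde O(\xi))$.

### EC.1.3. Tracking Error and a Score Identity

For large $\lambda$ we have $s/2\le a\le\eta\le2s$, and both functions have Lipschitz constant $O(s)$. Between arrivals, $H'=\kappa\lambda-\eta(H/\lambda)H$. Hence
$$
\kappa\lambda/(2s)\le H(t)\le\lambda+2sA(t). \tag{EC.2}
$$
In particular, $\mathsf Q$ is non-explosive.

**Lemma EC.2.** *Let $H$ solve (4), where $w$ may come from a model other than the one generating the arrivals. Then, on $[\delta,T]$,*
$$
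X-H=\tilde O(\sqrt{s\lambda}),\qquad H/\lambda=1+\tilde O(\xi),\qquad \lambda/H=1+\tilde O(\xi).
$$

*Proof.* By (4) and (EC.1), the error $D=X-H$ satisfies
$$
dD=[-\eta(H/\lambda)D+R]\,dt+s\sqrt\lambda\,f'(\xi U)\,dB-a(H/\lambda)\,d\tilde M. \tag{EC.3}
$$
All its moments are finite by (EC.2). For even $p$, Itô's formula and Young's inequality give
$$
\begin{aligned}
\frac d{dt}\mathbb ED^p&\le-s\,\mathbb ED^p+C\,\mathbb E\big[|R||D|^{p-1}\big]+Cs^2\lambda\,\big(\mathbb ED^{p-2}+s^{p-2}\big)\\
&\le-\frac s2\,\mathbb ED^p+Cs(s\lambda)^{p/2},
\end{aligned}
$$
where we used $s\le\lambda$. Since $|D(0)|\le\lambda$, the first bound follows for $t\ge\delta$. The second follows because $\zeta=O(\xi)$.

The first bound also shows that $\mathbb P(H<\lambda/4)$ is negligible. Together with (EC.2), this gives $\lambda/H=\tilde O(1)$, and hence the third bound. ∎

**Lemma EC.3.** *Let $\psi$ be an $\mathcal F_{t_1}$-measurable $C^1$ function on $[t_1,t]$ with $\psi(t_1)=0$. Suppose $\psi$ and $\psi'$ have deterministic bounds. Then*
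$$
S=\frac1\sigma\int_{t_1}^t(\psi'+\kappa\psi)\,dB-\xi\int_{t_1}^t\psi\,\frac{f'(\xi U)}{f(\xi U)}\,d\tilde M
$$
*satisfies $\mathbb E[S\mid\mathcal G_t]=0$.*

*Proof.* Condition on $\mathcal F_{t_1}$, so that $\psi$ is deterministic. Let $F$ be a bounded function of the arrivals in $(t_1,t]$, and put $\bar F(U)=\mathbb E[F\mid U]$.

Adding $\epsilon\sigma^{-1}\int_{t_1}^{\cdot}(\psi'+\kappa\psi)\,du$ to $B$ adds $\epsilon\psi$ to $U$. The Cameron–Martin formula therefore gives
$$
\frac d{d\epsilon}\Big|_{0}\mathbb E\bar F(U+\epsilon\psi)=\mathbb E\Big[F\,\frac1\sigma\int_{t_1}^t(\psi'+\kappa\psi)\,dB\Big].
$$
Differentiating the conditional Poisson density instead gives
$$
\frac d{d\epsilon}\Big|_{0}\mathbb E\bar F(U+\epsilon\psi)=\mathbb E\Big[F\,\xi\int_{t_1}^t\psi\,\frac{f'(\xi U)}{f(\xi U)}\,d\tilde M\Big].
$$
Dominated convergence justifies both derivatives, because $F$, $f$, $1/f$ and $f'$ are bounded. Subtracting yields $\mathbb E[S\mid\mathcal F_{t_1}\vee\mathcal G_t]=0$. ∎

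## EC.2. Proof of Theorem 2

The tracking error has order $\sqrt{s\lambda}$. We show that, up to a term of order $s$, it is an observable multiple of a score from Lemma EC.3. The arrivals therefore cannot predict the main part of the error.

**Lemma EC.4.** *If $H$ is built from the model generating the arrivals, then $\Pi-H=\tilde O(s)$ on $[2\delta,T]$.*

*Proof.* Fix $t$ and put $t_1=t-\delta$. Let $\bar x$ be the point of $[1/2,2]$ nearest to $H(t_1)/\lambda$. Write $\bar w,\bar\eta,\bar a$ for the values of $w,\eta,a$ at $\bar x$, and let $K(u)=e^{-\bar\eta(t-u)}$. All of these are $\mathcal G_{t_1}$-measurable. Integrals below are over $[t_1,t]$.

On this interval the increments of $\xi U$ are $\tilde O(\xi\sqrt\delta)=\tilde O(\zeta)$. Also, $f'=\sqrt{f\,w(f)}$ at $\xi U$, except on an event of negligible probability. Lemma EC.2 thus gives
$$
H/\lambda=\bar x+\tilde O(\zeta),\qquad f(\xi U)=\bar x+\tilde O(\zeta),\qquad f'(\xi U)=\sqrt{\bar x\bar w}+\tilde O(\zeta). \tag{EC.4}
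$$

Variation of constants in (EC.3) yields
$$
\begin{aligned}
D(t)={}&K(t_1)D(t_1)+\int K\big[(\bar\eta-\eta(H/\lambda))D+R\big]du\\
&+s\sqrt\lambda\int Kf'(\xi U)\,dB-\int K\,a(H/\lambda)\,d\tilde M .
\end{aligned}
$$
The first term is negligible. The second is $\tilde O\big(\delta(s\zeta\sqrt{s\lambda}+s^2)\big)=\tilde O(s)$. By (F3) and (EC.4), freezing the coefficient in either stochastic integral costs $\tilde O(s\zeta\sqrt{\lambda\delta})=\tilde O(s)$. Therefore
$$
D(t)=s\sqrt{\lambda\bar x\bar w}\int K\,dB-\bar a\int K\,d\tilde M+\tilde O(s). \tag{EC.5}
$$

Now take $\psi=K-K(t_1)$ in Lemma EC.3. Freezing its coefficient costs $\tilde O(\xi\zeta\sqrt{\lambda\delta})=\tilde O(\xi)$, so
$$
S=\frac{\bar\eta+\kappa}\sigma\int K\,dB-\xi\sqrt{\bar w/\bar x}\int K\,d\tilde M+\tilde O(\xi).
$$
Let $c=\bar a\,\xi^{-1}\sqrt{\bar x/\bar w}$. Since $\bar a(\bar\eta+\kappa)=s^2\bar w$ and $\sigma\xi=s/\sqrt\lambda$, comparison with (EC.5) gives $D(t)-cS=\tilde O(s)$. The factor $c$ is $\mathcal G_t$-measurable. Lemma EC.3 and Jensen's inequality now give
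$$
\Pi(t)-H(t)=\mathbb E[D(t)-cS\mid\mathcal G_t]=\tilde O(s). \qquad ∎
$$

*Proof of Theorem 2.* By (F2) and Lemmas EC.2 and EC.4,
$$
\mathsf{KL}(\mathsf P\,\|\,\mathsf Q)\le\mathbb E\int_{t_0}^T\frac{(\Pi-H)^2}{H}\,dt=\tilde O(Ts^2/\lambda)=\tilde O(T\xi^2)\to0 .
$$
Apply (F1). ∎

## EC.3. Proof of Theorem 1 and Corollary 1

### EC.3.1. Proof Outline

We first show that the period $[0,t_0]$ is asymptotically uninformative, which reduces the problem to the law of $\Lambda$. We then expand $H_1-H_2$, use this to expand $\Lambda$, and identify the limit. The expansions remain valid when $\theta=0$.

### EC.3.2. The Initial Period

Write $X_i=\lambda f_i(\xi U_i)$, and drive $U_1$ and $U_2$ by the same Brownian motion. Let $U_1$ be stationary. Set
$$
U_2(0)=\xi^{-1}f_2^{-1}\big(f_1(\xi U_1(0))\big)\quad\text{if }|U_1(0)|\le\xi^{-1/2},
$$
and $U_2(0)=U_1(0)$ otherwise. As in Lemma EC.1, the law of $U_2(0)$ is within $o(1)$ of the stationary law in total variation.

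Now $X_1(0)-X_2(0)$ is negligible and $f_i'(\xi U_i)=1+\tilde O(\xi)$. Solving (EC.1) gives, on $[0,t_0]$,
$$
X_1-X_2=\tilde O\big(s^2\delta+s\sqrt\lambda\,\xi\sqrt\delta\big)=\tilde O(s^{3/2}).
$$
The expected relative entropy between the two conditional Poisson laws on $[0,t_0]$ is thus $\tilde O(\delta s^3/\lambda)=\tilde O(\xi^2)$. Hence $\mathsf P_1$ and $\mathsf P_2$ are within $o(1)$ on this interval.

Let $\mathsf Q_2'$ agree with $\mathsf P_1$ on $[0,t_0]$ and have intensity $H_2$ afterwards. By Theorem 2, the laws $\mathsf Q_1$ and $\mathsf Q_2'$ are within $o(1)$ of $\mathsf P_1$ and $\mathsf P_2$, respectively. By (F2), $d\mathsf Q_1/d\mathsf Q_2'=e^\Lambda$. The Neyman–Pearson lemma proves Corollary 1. Moreover,
$$
d_{TV}(\mathsf P_1,\mathsf P_2)=\mathbb E_{\mathsf P_1}\big[(1-e^{-\Lambda})^+\big]+o(1). \tag{EC.6}
$$
For the rest of the proof we work under model 1.

### EC.3.3. The Difference between the Filters

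Define
$$
G=H_1-H_2,\qquad g=a_1(H_1/\lambda)-a_2(H_2/\lambda),\qquad m=\sqrt s\,\xi^k,
$$
$$
\hat U=\frac{H_1-\lambda}{\lambda\xi},\qquad Z(t)=\sqrt{\frac{2s}\lambda}\int_0^te^{-s(t-u)}\,dM(u).
$$
All these processes are $\mathcal G$-adapted. On $[\delta,T]$, Lemma EC.2 gives $G=\tilde O(\sqrt{s\lambda})$ and $\hat U=U+\tilde O(\rho)$. Splitting the integral at $t-\delta$ and using (F3) gives $Z=\tilde O(1)$.

Replacing $H_2$ by $H_1$ in $g$ costs $\tilde O(s\zeta)$. Furthermore,
$$
a_1(x)-a_2(x)=\frac{s^2[w_1(x)-w_2(x)]}{\eta_1(x)+\eta_2(x)} .
$$
Here $w_1(x)-w_2(x)=\theta(x-1)^k+O(|x-1|^{k+1})$ and $\eta_i(x)/s=1+O(|x-1|+s^{-2})$, uniformly in $x\ge0$. It follows that
$$
g=\tfrac12\theta s\xi^k\hat U^k+\tilde O(\rho s\xi^k+s\zeta). \tag{EC.7}
$$

Subtracting the two recursions (4) gives
$$
dG=-\eta_2(H_2/\lambda)\,G\,dt+g\,(\Pi-H_1)\,dt+g\,dM .
$$
For $t\ge t_0$, apply variation of constants on $[t-\delta,t]$ with the rate $\bar\eta=\eta_2(H_2(t-\delta)/\lambda)$. The initial term is negligible. By Lemmas EC.2 and EC.4, both $(\bar\eta-\eta_2(H_2/\lambda))G$ and $g(\Pi-H_1)$ are $\tilde O(s^2)$ on this interval. Therefore
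$$
G(t)=\int_{t-\delta}^te^{-\bar\eta(t-u)}g\,dM+\tilde O(s).
$$

Insert (EC.7). In the integrand, replace $e^{-\bar\eta(t-u)}$ by $e^{-s(t-u)}$ and $\hat U(u)^k$ by $\hat U(t-\delta)^k$. Each factor changes by $\tilde O(\rho)$. Take $\hat U(t-\delta)^k$ outside the integral, and then replace it by $\hat U(t)^k$. By (F3),
$$
\frac{G}{\sqrt\lambda}=\frac{\theta m}{\sqrt8}\,\hat U^kZ+\tilde O(\rho m+\xi)\quad\text{on }[t_0,T]. \tag{EC.8}
$$

### EC.3.4. Expansion of the Likelihood Ratio

The process $Z$ satisfies
$$
dZ=-sZ\,dt+\sqrt{2s/\lambda}\,dM,
$$
$$
d(Z^2)=2s\,(\Pi/\lambda-Z^2)\,dt+\big(\sqrt{8s/\lambda}\,Z+2s/\lambda\big)\,dM .
$$
Integrate these equations over an interval of length $l=s^{-1/2}$. By (F3), the integrals of $Z$ and of $Z^2-1$ are both
$$
\tilde O\big(l\xi+s^{-1}+\sqrt{l/s}\big)=\tilde O(\rho l).
$$
The increments of $\hat U$ within such an interval are $\tilde O(\rho)$. Summing over intervals, we obtain for $j\in\{0,2k\}$ and $t\in[t_0,T]$ that
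$$
\int_{t_0}^tZ\,du=\tilde O(\rho T),\qquad \int_{t_0}^t\hat U^j(Z^2-1)\,du=\tilde O(\rho T). \tag{EC.9}
$$

Next, substitute $dA=dM+\Pi\,dt$ in (5):
$$
\Lambda=\int_{t_0}^T\log\frac{H_1}{H_2}\,dM+\int_{t_0}^T\ell(H_1,H_2)\,dt+\int_{t_0}^T(\Pi-H_1)\log\frac{H_1}{H_2}\,dt .
$$
Taylor's formula and Lemma EC.2 give
$$
\log\frac{H_1}{H_2}=\frac G\lambda\,(1+\tilde O(\xi)),\qquad \ell(H_1,H_2)=\frac{G^2}{2\lambda}\,(1+\tilde O(\xi)).
$$
By Lemma EC.4 and (EC.8), the third integral is $\tilde O(T\xi(m+\xi))$.

Put $r=m\sqrt T$ and $\chi=\rho+\xi\sqrt T$, and note that $J=\frac18\theta^2m^2\int_0^TU^{2k}\,dt$. Equations (EC.8) and (EC.9) yield
$$
\Lambda=L+\frac J2+\tilde O\big(\chi(1+r)^2\big),\qquad L=\frac{\theta m}{\sqrt{8\lambda}}\int_{t_0}^T\hat U^kZ\,dM=\tilde O(r). \tag{EC.10}
$$

### EC.3.5. Identification of the Limit

We have $r^2=\sigma T_0\lambda^{\tau+\alpha/2-k(1-\alpha)}$. We distinguish cases by the sign of this exponent.

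**(I) Negative exponent.** Both $\Lambda$ and $J$ tend to zero in probability, so (3) follows from (EC.6). Taking $\theta=0$ and $k$ large also proves the last assertion of Theorem 1.

**(II) Positive exponent.** The ratio $J/r^2$ is a fixed positive random variable if $\tau=0$. If $\tau>0$, it tends to a positive constant by ergodicity. By (EC.10), $(\Lambda-J/2)/r^2\to0$ in probability. Thus $\Lambda$ and $J$ tend to infinity in probability, and (3) follows.

**(III) Zero exponent and $\tau>0$.** Here $J$ tends to a constant $J_*$. Rescale time by $T$ in the martingale defining $L$. By (EC.9) and ergodicity, its bracket at time $u$ tends to $uJ_*$. The expected sum of fourth powers of its jumps is $\tilde O(m^4T/\lambda)\to0$. By (F4), $L\Rightarrow\mathsf{Normal}(0,J_*)$.

**(IV) Zero exponent and $\tau=0$.** Here $m$ is constant. For $t\ge t_0$ let
$$
W(t)=\frac{M(t)-M(t_0)}{\sqrt\lambda},\qquad W'(t)=\int_{t_0}^tZ\,dW,
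$$
and regard $t_0$ as the time origin. By (EC.9), the bracket matrix of $(W,W')$ tends to $t$ times the identity. The expected sums of fourth powers of the jumps are $\tilde O(1/\lambda)$. By (F4), $(W,W')$ converges to a pair $(W_*,W_*')$ of independent standard Brownian motions.

The same argument applies after tilting the measure by a bounded, positive, continuous function of $\hat U(t_0)$. Such a tilt changes neither the martingale property nor the brackets after $t_0$. Hence the convergence holds jointly with that of $\hat U(t_0)$, whose limit is independent of $(W_*,W_*')$ and has the stationary OU law.

By (4) and Lemma EC.4,
$$
d\hat U=[-\kappa\hat U+\tilde O(\xi)]\,dt+[\sigma+\tilde O(\rho)]\,dW .
$$
Thus $\hat U=V+\tilde O(\rho)$, where $dV=-\kappa V\,dt+\sigma\,dW$ and $V(t_0)=\hat U(t_0)$. By the continuous mapping theorem, $V$ converges to a stationary OU process $U_*$ independent of $W_*'$. Replace $\hat U$ in $L$, and $U$ in $J$, by $V$. Then (F5) gives
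$$
(L,J)\Rightarrow\Big(\frac{\theta m}{\sqrt8}\int_0^TU_*^k\,dW_*',\ J_*\Big),\qquad J_*=\frac{\theta^2m^2}8\int_0^TU_*^{2k}\,dt .
$$

In both (III) and (IV), therefore, $\Lambda\Rightarrow\sqrt{J_*}\,N+J_*/2$, where $N$ is standard normal and independent of $J_*$. For every $j\ge0$,
$$
\mathbb E\big[(1-e^{-\sqrt jN-j/2})^+\big]=2\Phi(\sqrt j/2)-1 .
$$
Together with (EC.6), this proves (3). ∎

## EC.4. Proof of Corollary 2

Take $\tau'\in(\tau,1-\alpha)$, and apply Theorem 2 to the stationary model (1) with $w\equiv1$ and horizon $\lambda^{\tau'}$. Under $\mathsf Q$, the process follows the stated Hawkes dynamics after $t_0$. Taking expectations in (4) gives $\mathbb EH(t_0)=\lambda$, which is also the mean intensity of the stationary Hawkes process.

After $t_0$, construct both processes by thinning the same planar Poisson process. Their intensities keep their initial order. Their expected absolute difference starts at no more than $2\lambda$ and decays at rate $\eta-a=\kappa$.

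Let $t_2=(\log\lambda)^2$. The expected number of unmatched arrivals after $t_2$ is at most $2\lambda e^{-\kappa(t_2-t_0)}/\kappa\to0$. The two stationary laws are therefore within $o(1)$ on $[t_2,t_2+T]\subset[0,\lambda^{\tau'}]$. By stationarity, the same holds on $[0,T]$. ∎

## EC.5. Proof of Proposition 1

By (F1), it suffices to show that the vector of integrated intensities over the bins is within $o(1)$, in total variation, of a law that does not depend on the model.

Choose a smooth $\psi\ge0$ supported in $(0,\Delta)$ with $\int(\psi'+\kappa\psi)^2\,dt=\sigma^2$. Let $\psi_j$ be its translate to the $j$th bin $I_j$. The variables
$$
Y_j=\sigma^{-1}\int(\psi_j'+\kappa\psi_j)\,dB
$$
are independent standard normals, and $\operatorname{Cov}(U(t),Y_j)=\psi_j(t)$. Hence $U^\circ=U-\sum_jY_j\psi_j$ is independent of $(Y_j)$.

Replace $f$ by a function $\tilde f$ that agrees with it near zero, has derivative in $[1/2,2]$, and has bounded second derivative. With probability tending to one, this does not change the intensity on $[0,T]$. Given $U^\circ$, define $\phi_j$ by
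$$
\int_{I_j}\tilde f\big(\xi(U^\circ+y\psi_j)\big)\,dt=\Delta+\xi\int_{I_j}U^\circ\,dt+\xi\,\phi_j(y)\int\psi\,dt .
$$
Then $\phi_j'\in[1/2,2]$, and Taylor's formula gives
$$
|\phi_j(y)-y|+|\phi_j'(y)-1|\le C\xi\Big(1+y^2+\int_{I_j}(U^\circ)^2\,dt\Big).
$$

For a standard normal $Y$, a change of variables and Gaussian integration by parts give
$$
\mathsf{KL}\big(\phi_j(Y)\,\|\,Y\big)=\mathbb E\Big[\tfrac12(\phi_j(Y)-Y)^2+\phi_j'(Y)-1-\log\phi_j'(Y)\Big].
$$
Summing over $j$ and averaging over $U^\circ$ gives at most $C\xi^2T\to0$. We may thus replace every $\phi_j(Y_j)$ by $Y_j$ at a total cost of $o(1)$. The resulting vector is $\big(\lambda\int_{I_j}(1+\xi U)\,dt\big)_j$, which does not depend on the model. ∎

## EC.6. Proof of Proposition 2

A consistent estimator would yield a test with vanishing error probabilities. For $\alpha\le2/3$ this contradicts Theorem 1 with $k=1$.

Suppose now that $\alpha>2/3$, and let $\Delta=T/(3n)$. Then $s\Delta\to\infty$, and $\sqrt\Delta/\xi$ is bounded by a negative power of $\lambda$.

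Let $u_j$ be the end of the first bin in group $j$. Let $\varphi$ be the tent function of height $\Delta$ on $[u_j,u_j+2\Delta]$, and put
$$
c=s^2\lambda\int\varphi^2\,dt=\tfrac23s^2\lambda\Delta^3 .
$$
Integration by parts and (EC.1) give
$$
\begin{aligned}
N_j''-N_j'&=-\int\varphi'\,d\tilde M+\int\varphi\,dX\\
&=-\int\varphi'\,d\tilde M+s\sqrt\lambda\int\varphi f'(\xi U)\,dB+\tilde O(\sqrt{c\Delta}).
\end{aligned}
$$
The two stochastic integrals are conditionally orthogonal given $\mathcal F_{u_j}$, and both are $\tilde O(\sqrt c)$. The conditional second moment of the first equals $\mathbb E[N_j'+N_j''\mid\mathcal F_{u_j}]$. Since $f'(y)^2=1+v'(1)y+O(y^2)$, it follows that
$$
q_j/c=1+\xi v'(1)U(u_j)+e_j+\tilde O(\xi^2+\sqrt\Delta),
$$
where the $e_j=(q_j-\mathbb E[q_j\mid\mathcal F_{u_j}])/c=\tilde O(1)$ are martingale differences.

Write $N_j=\lambda\Delta(1+\xi y_j)$. Then $y_j$ is $\mathcal F_{u_j}$-measurable, and
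$$
y_j=U(u_j)+\tilde O\big(\xi+\sqrt\Delta+\xi^{-1}(\lambda\Delta)^{-1/2}\big).
$$
The error here is bounded by a negative power of $\lambda$. By orthogonality, the averages of $e_j$ and $y_je_j$ have $L^2$ norms of order $n^{-1/2}$ up to logarithms, which is $o(\xi)$.

Let $\Sigma=T^{-1}\int_0^TU^2\,dt-(T^{-1}\int_0^TU\,dt)^2$, which is almost surely positive. Then, in probability,
$$
\frac1n\sum_j(y_j-\bar y)^2\to\Sigma,\qquad \frac1{n\xi}\sum_j(y_j-\bar y)\frac{q_j}c\to v'(1)\Sigma,\qquad \frac{\bar q}c\to1,\qquad \frac{\bar N}{\lambda\Delta}\to1 .
$$
Substituting these limits in the definition of $\hat\gamma$ gives $\hat\gamma\to v'(1)$. ∎
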